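# Sequential Universal Data Compression of Stationary Finite-Rank Sources at ½ log n Bits per Free Parameter

Claude

*Autonomous unpublished manuscript*

Abstract—**We consider the universal compression of a finite-alphabet stationary source $P$ whose matrix of probabilities $P(uv)$ has finite rank. Such sources include hidden Markov sources, hidden quantum Markov sources, and sources of neither kind. Let $d(P)$ be the largest number of algebraically independent probabilities of $P$; for rank $r$ and $q$ symbols, $d(P)\le(q-1)r^2$. We construct one computable sequential code whose pointwise redundancy, for every such source and every sequence of length $n\ge4$, is at most $\frac12d(P)\log n+c\log\log n$, where $c$ depends on the source. No positivity, ergodicity, or regularity is assumed. Among ergodic sources of bounded rank, no code attains a coefficient below $a/2$ except on a set of $a$-dimensional Hausdorff measure zero. We also study bounds that are uniform in the source. For families rational in $d$ parameters, the best general coefficient of $\log n$ is $d$ rather than $d/2$. For quantum sources with memory dimension $D$, the coefficient lies between $(q-1)D^4/2$ and $((q-1)D^4+D^2)/2$.**

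Index Terms—**Finite-rank source, hidden Markov source, hidden quantum Markov source, mixture distribution, universal data compression, pointwise redundancy.**

## I. Introduction

The cost of compressing data from an unknown source is commonly put at $\frac12\log n$ bits for each free parameter, $n$ being the length of the data. Rissanen [19] showed that this much is necessary for almost every source in a family whose parameters can be estimated at the usual rate. Proofs that it is sufficient generally use either a smooth log-likelihood with well-behaved Fisher information [20], or a hidden state sequence whose transitions can be counted. This paper establishes the rule for a classical family of sources in which neither need be available.

The counting method gives the standard result for a hidden Markov source (HMS) with $k$ states and $q$ symbols. Liu and Narayan [16, Lemma 3.4], following Csiszár, showed that a Dirichlet mixture has pointwise redundancy at most $\frac12k(k+q-2)\log n+O(1)$. Their order estimator and their sequential code both rest on this bound, and they noted that its status for more general stationary ergodic families was unclear. Later work on order estimation by Gassiat and Boucheron [10], and on prediction by Han, Jiang, and Wu [11], also obtains its HMS redundancy bounds by coding the states together with the data.

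A weaker property of an HMS, used in [16] through a theorem of Paz [18], is that the matrix of probabilities $P(uv)$ has finite rank. Sources with this property have been studied since the work of Blackwell and Koopmans [4] and Heller [12], and are also known as observable operator models [14]. They are exactly the sources that can be predicted by a linear recursion of finite dimension, followed by normalization.

A source of finite rank need not be an HMS [8], so there may be no finite set of states to count. Repeated measurement of a finite quantum system produces a source of finite rank, and Fanizza, Lumbreras, and Winter [7] showed that even these do not exhaust the class. Smoothness can fail as well: in Example 3 below, the divergence rate from a source is infinite on a dense set of its neighbors. Spectral methods [13] exploit finite rank, but give estimation guarantees rather than code lengths for all sequences. General redundancy bounds, such as those of Jia, Polyanskiy, and Rakhlin [15], require a cover of the conditional probabilities along every sequence. We know of no published sharp redundancy bound for the whole class.

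In this paper, we measure the complexity of a source $P$ by the transcendence degree $d(P)$ of its probabilities. This number does not refer to a model, and it is at most the number of parameters of any model for $P$ given by rational functions with rational coefficients. Our main result is a single computable sequential code with pointwise redundancy at most

$$\tfrac12\,d(P)\log n+c(P)\log\log n$$

for every stationary source of finite rank and every sequence. A converse shows that the leading term is optimal for almost every member of a $d$-dimensional algebraic family of ergodic sources, so the code serves all such families at once. The proof replaces hidden states by a forgetting property that follows from finite rank alone. It replaces Fisher information by a covering argument from convex analysis.

The constant $c(P)$ depends on the source. Some such dependence is unavoidable: we exhibit one-parameter families of rank at most three whose minimax redundancy is nearly $\log n$. We do not determine the minimax coefficient for the class of all sources of a given rank, and we do not claim that the code is fast.

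Section II contains definitions, examples, and the structure of finite-rank sources. Section III proves the main estimate in the neighborhood of a mixing source. The universal code and its converse appear in Section IV. Section V treats bounds that are uniform in the source.

## II. Preliminaries

Let $\mathcal X=\{1,\dots,q\}$, $q\ge2$. A *source* is a stationary probability measure $P$ on $\mathcal X^\infty$, and $P(w)$ is the probability that the output begins with the word $w$. The *rank* of $P$ is the rank of the matrix $[P(uv)]$, indexed by all pairs of words. The *dimension* $d(P)$ is the transcendence degree over $\mathbb Q$ of the field generated by the numbers $P(w)$. The source is *mixing* if $\sum_{w\in\mathcal X^m}P(uwv)\to P(u)P(v)$ as $m\to\infty$, for all $u,v$.

A *sequential code* is a probability measure $Q$ on $\mathcal X^\infty$. Arithmetic coding with its conditional probabilities describes $x$ in at most $-\log Q(x)+2$ bits; $\log$ is to base 2. Its *pointwise redundancy* is

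$$R_n(P;Q)\triangleq\max_{x\in\mathcal X^n}\log\frac{P(x)}{Q(x)}.$$

Summing over the last symbol shows that $R_n$ is nondecreasing in $n$.

A *parameter of size $r$* is a collection $\theta=(\alpha,M_1,\dots,M_q,\beta)$, where $\alpha$ is a row vector, $\beta$ is a column vector, and the $M_a$ are real $r\times r$ matrices. It has $\Gamma\triangleq qr^2+2r$ coordinates, which may be negative. Put

$$M_w\triangleq M_{w_1}\cdots M_{w_m},\qquad M\triangleq\sum_aM_a,\qquad P_\theta(w)\triangleq\alpha M_w\beta .$$

We call $\theta$ *stationary* if

$$\alpha M=\alpha,\qquad M\beta=\beta,\qquad\alpha\beta=1.\tag{2.1}$$

Then $P_\theta$ is a source, of rank at most $r$, provided all its values are nonnegative.

We use two standard facts [18], [22]. Sources of rank at most $r$ that agree on $\mathcal X^{2r}$ are equal. Two parameters of size $r$ for the same source of rank $r$ differ by a change of basis. Vector norms are Euclidean and matrix norms are operator norms unless marked otherwise. The constant $C$ may change from line to line.

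*Lemma 2.1:* Every source $P$ of rank $r$ equals $P_\theta$ for a stationary parameter $\theta$ of size $r$ with the following properties.

i) The rows $\alpha M_u$, $u\in\mathcal X^r$, span $\mathbb R^r$, and so do the columns $M_v\beta$, $v\in\mathcal X^r$.

ii) The coordinates of $\theta$ generate the same field as the numbers $P(w)$.

iii) We have $\theta=\varphi(t)$, where $t$ consists of $(q-1)r^2$ of the coordinates of $\theta$. Here $\varphi$ belongs to a finite set, determined by $q$ and $r$, of polynomial maps with integer coefficients, all of whose values are stationary parameters.

In particular, $d(P)\le(q-1)r^2$.

*Proof:* Let $H_u$ be the function $v\mapsto P(uv)$. Order the words by length and then lexicographically, and select $u$ if $H_u$ is not a combination of earlier functions. If $H_u$ is such a combination, so is $H_{ua}$. The selected words $u_1=\emptyset,u_2,\dots,u_r$ therefore form a prefix-closed set, and have length less than $r$.

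Let row $i$ of $M_a$ list the coordinates of $H_{u_ia}$ in the basis $(H_{u_j})$. Put $\alpha=(1,0,\dots,0)$ and $\beta_i=P(u_i)$. Then $\alpha M_u$ lists the coordinates of $H_u$, so $P=P_\theta$. Stationarity and consistency of $P$ give (2.1).

The rows $\alpha M_{u_i}$ are the unit vectors. The columns $M_v\beta$ span $\mathbb R^r$ because the $H_{u_i}$ are independent. Their span over $|v|\le j$ grows strictly with $j$ until it becomes constant, so $|v|<r$ suffices. Padding words by means of (2.1) gives i). Choose $v_1,\dots,v_r\in\mathcal X^r$ with independent columns. Then

$$M_a=[P(u_iav_j)]\,[P(u_iv_j)]^{-1},\qquad\beta_i=P(u_i),\tag{2.2}$$

which gives ii).

Of the $qr$ rows $(i,a)$, the $r-1$ for which $u_ia$ is selected are fixed unit vectors. Call the others free. Together with $\beta_2,\dots,\beta_r$, the free rows contain $(q-1)r^2+r+(r-1)$ coordinates. Since $\sum_aH_a=H_\emptyset$, some row $(1,a)$ is free, and $\alpha M=\alpha$ determines it from the others.

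For each $i\ge2$, the equation $(M\beta)_i=\beta_i$ removes one more coordinate. If no row $(i,a)$ is free, it expresses $\beta_i$ as a sum of entries of $\beta$ belonging to longer words. Otherwise it determines the first entry of one free row $(i,a)$, since $\beta_1=1$. Eliminating the entries of $\beta$ first, by decreasing word length, yields a polynomial map $\varphi$. The remaining equation $(M\beta)_1=\beta_1$ follows from $\alpha M=\alpha$. □

We call this parameter *canonical*. By i),

$$\|M_w\|\le C\sum_{u,v\in\mathcal X^r}|P_\theta(uwv)|.\tag{2.3}$$

The sum equals $P(w)$, so the powers of $M$ are bounded.

*Example 1:* An HMS as in [16], with $k$ states and a unique stationary distribution, has rank $r\le k$ and
$$d(P)\le\min\{k(k+q-2),\ (q-1)r^2\}.$$

*Example 2:* A *hidden quantum Markov source* of memory dimension $D$ is given by complex $D\times D$ matrices $K_{aj}$, $a\in\mathcal X$, $1\le j\le D^2$, with $\sum K_{aj}^*K_{aj}=I$, and by a density matrix $\sigma=\sum K_{aj}\sigma K_{aj}^*$. Take $\alpha=\sigma$, let $M_a$ act on Hermitian matrices by $\xi\mapsto\sum_jK_{aj}\xi K_{aj}^*$, and let $\beta$ be the trace. The rank is at most $D^2$.

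*Example 3:* Let $0<\lambda<1$. Consider the stationary binary renewal source in which the number $\ell\ge0$ of 2's between successive 1's has law

$$p(\ell)\propto\lambda^\ell(1+\cos\ell\omega).\tag{2.4}$$

This is a variant of the example in [8]. Let $M_2$ be $\lambda$ times the direct sum of $1$ and a rotation by $\omega$, and write $p(\ell)=yM_2^\ell z$ with $y=(1,1,0)$ and $z\propto y^{\mathsf T}$. The source has the parameter

$$M_1=zy,\qquad\beta=(I-M_2)^{-1}z,\qquad\alpha\propto y(I-M_2)^{-1},$$

which is rational in $\lambda$ and $\tan(\omega/2)$. Thus the rank is at most 3 and $d(P)\le2$. If $\omega/\pi$ is irrational, every gap has positive probability. For a dense set of $\omega'$ some gap is impossible, and the divergence rate from $\omega$ to $\omega'$ is infinite.

The next lemma, proved in the Appendix, reduces our problem to mixing sources.

*Lemma 2.2:* Let $P$ have finite rank. For some $p\ge1$, the source $P$ read in blocks of length $p$ is a finite convex combination of mixing finite-rank sources $P_i$ over $\mathcal X^p$, with $d(P_i)\le d(P)$.

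We end this section by showing that long products $M_w$ are nearly of rank one. Let $\kappa(A)\triangleq\|\wedge^2A\|^{1/2}$ be the geometric mean of the two largest singular values of $A$, with $\kappa=0$ if $r=1$. It is continuous and submultiplicative, and $\kappa(A)\le\|A\|$. Moreover,

$$(yAz)(y'Az')-(yAz')(y'Az)=(y\wedge y')(\wedge^2A)(z\wedge z').\tag{2.5}$$

Exterior squares are used similarly for quantum trajectories in [3]. The decay of conditional mutual information is exploited for prediction in [11].

*Lemma 2.3:* Let $\theta_0$ be the canonical parameter of a mixing source $P$ of finite rank. There are a bounded neighborhood $\mathcal O$ of $\theta_0$ and constants $C$ and $0<\rho<1$ such that every stationary $\theta\in\mathcal O$ satisfies (2.3) and

$$\sum_{w\in\mathcal X^m}\kappa(M_w)\le C\rho^m,\qquad\|M^m-\beta\alpha\|\le C\rho^m,\qquad m\ge1.\tag{2.6}$$

*Proof:* The spanning property holds uniformly near $\theta_0$, which gives (2.3). Both quantities in (2.6) are continuous in $\theta$ and submultiplicative in $m$, the second because $M^m-\beta\alpha=(M-\beta\alpha)^m$. It therefore suffices to show that they tend to zero at $\theta_0$. For the second, this follows from mixing and Lemma 2.1 i).

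For the first, let $U,W,V$ be consecutive output blocks of lengths $r,m,r$. If $P(w)=0$, then $M_w=0$. Otherwise let $I_w\triangleq I(U;V\mid W=w)$. By Pinsker's inequality, the matrix $[P(uwv)/P(w)]_{u,v}$ is within $C\sqrt{I_w}$ of a product distribution, so its $2\times2$ minors are at most $C\sqrt{I_w}$ in absolute value. By (2.5) and Lemma 2.1 i), $\kappa(M_w)\le CP(w)I_w^{1/4}$. Jensen's inequality gives

$$\sum_w\kappa(M_w)\le C\,[H(V\mid W)-H(V\mid U,W)]^{1/4}.$$

By stationarity, the two conditional entropies have the same limit as $m\to\infty$. □

## III. Coding Near a Mixing Source via Normalized Maximum Likelihood

For a compact set $\Theta$ of stationary parameters, define

$$\Theta_N\triangleq\{\theta\in\Theta:P_\theta(w)\ge0\text{ for all }w\in\mathcal X^{2N}\},\qquad S_N(\Theta)\triangleq\sum_{x\in\mathcal X^N}\max_{\theta\in\Theta_N}P_\theta(x),$$

with $S_N=0$ if $\Theta_N$ is empty. Shtar'kov's distribution [21], which is proportional to the summand, has pointwise redundancy at most $\log S_N(\Theta)$ on $\Theta_N$. In this section we bound $S_N(\Theta)$.

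We need two general lemmas. The first is the maximal determinant argument behind Auerbach bases and barycentric spanners [1]. Its application to powers in Proposition 3.5 is a known device of approximation theory (cf. [2]).

*Lemma 3.1:* Let a linear space of bounded real functions on a set $Z$ have dimension at most $s$. There is a subset $Z'$ of at most $s$ points such that $\sup_Z|F|\le2\sum_{z\in Z'}|F(z)|$ for every $F$ in the space.

In particular, if $p_z$ are probability distributions and the functions $z\mapsto p_z(w)$ lie in the space, then $\sum_w\sup_zp_z(w)\le2s$.

*Proof:* Take a basis $(F_i)$, and points $z_j$ at which $|\det[F_i(z_j)]|$ is at least half its supremum. Cramer's rule gives $F(z)=\sum_jc_j(z)F(z_j)$ with $|c_j(z)|\le2$. □

Next, let $k\ge2$ be an integer, and let $\mathcal C$ be a set of at most $2^k$ indices, one of which is denoted by $*$. For a family $p=(p_\theta)_{\theta\in\mathcal C}$ of distributions on a finite set, put

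$$\Delta_p(w)\triangleq\max_{\theta\in\mathcal C}\big|\sqrt{p_\theta(w)}-\sqrt{p_*(w)}\big|,\qquad\eta(p)\triangleq\sum_w\Delta_p(w)^2,\qquad\mu_p\triangleq p_*+k\Delta_p^2.$$

*Lemma 3.2:* Let $p^{(i)}$ be finitely many such families. Put $\mu\triangleq\bigotimes_i\mu_{p^{(i)}}$ and $B\triangleq\prod_i(1+5k^3\eta(p^{(i)}))$. For every function $W\ge0$ of $w=(w_i)$,

$$\sum_wW(w)\max_{\theta\in\mathcal C}\prod_ip^{(i)}_\theta(w_i)\le2\Big(B\sum_w\mu(w)W(w)^2\Big)^{1/2}.$$

For $W=1$, the right side is at most $2B$.

*Proof:* Consider first one family, and omit the subscript $p$. Points with $\mu=0$ can be ignored, since all $p_\theta$ vanish there. We have

$$p_\theta\le(\sqrt{p_*}+\Delta)^2\le(1+1/k)\mu,\qquad(p_\theta-\mu)^2\le(2\sqrt{p_*}\Delta+k\Delta^2)^2\le(k+4)\Delta^2\mu .$$

For $0\le z\le1+1/k$, Taylor's formula gives $z^k\le1+k(z-1)+\frac e2k^2(z-1)^2$. Since $\mu$ has mass $1+k\eta$,

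$$\sum_w\mu\,(p_\theta/\mu)^k\le1+k\eta-k^2\eta+\tfrac e2k^2(k+4)\eta\le1+5k^3\eta .$$

Now let $Z$ be the maximum in the statement divided by the product measure $\mu$. Multiplying the last bound over $i$ and summing over $\theta$ gives $\sum\mu Z^k\le2^kB$. The mass of $\mu$ is at most $B$, so Hölder's inequality gives $\sum\mu Z^2\le4B$. The Cauchy–Schwarz inequality completes the proof. □

*For the rest of this section, fix $\theta_0$ and $\mathcal O$ as in Lemma 2.3, a twice continuously differentiable map $\psi$ from a closed box $\mathcal B\subset\mathbb R^d$ into $\mathbb R^\Gamma$, and a compact set $\Theta\subset\mathcal O\cap\psi(\mathcal B)$ of stationary parameters.* Constants depend only on these data. For $\theta\in\Theta_N$, the values of $P_\theta$ on words of length at most $2N$ are the marginals of a stationary distribution. Hence (2.3) gives

$$\|M_w\|\le CP_\theta(w),\qquad|w|\le2N-2r.\tag{3.1}$$

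Given $m\ge1$, let $g_\theta$ and $f_\theta$ be the restrictions of $P_\theta$ to $\mathcal X^m$ and $\mathcal X^{3m}$.

The following lemma takes the place of a bound on Fisher information. Its change of coordinates is Minty's parametrization of a monotone graph [17], used as in Dudley's approximation of convex bodies [6].

*Lemma 3.3:* Let $3m\le2N-2r$ and $q^{-m}\le\delta\le1$. Then $\Theta_N$ can be partitioned into at most $(Cm^{3/2}/\delta)^d$ cells, in each of which $\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2\le\delta$.

*Proof:* The number $f_\theta(w)$ is a product of $3m+2$ factors $A_j$, each linear in $\theta$. Let $A_j'$ be the factors for $\theta'$, and let $E_j=A_j'-A_j$. Telescoping twice gives

$$\prod_jA_j'-\prod_jA_j=\sum_jA_{<j}E_jA_{>j}+\sum_{i<j}A'_{<i}E_iA_{(i,j)}E_jA_{>j},$$

where the subscripts denote products over the indicated ranges. For $\theta,\theta'\in\Theta_N$, the norm of each such product, summed over its own symbols, is at most $C$ by (3.1).

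For each $\theta\in\Theta_N$ choose $t$ with $\psi(t)=\theta$, and write $f_t$ for $f_\theta$. Let $\gamma_t(w)$ be the gradient of $P_{\psi(t)}(w)$ in $t$. The preceding identity and Taylor's formula for $\psi$ give

$$\sum_w\|\gamma_t(w)\|\le Cm,\qquad\sum_w|f_{t'}(w)-f_t(w)-\gamma_t(w)\cdot(t'-t)|\le Cm^2\|t-t'\|^2.\tag{3.2}$$

No positivity is needed at points between $t$ and $t'$.

Put $\epsilon\triangleq\delta^2q^{-3m}/16$ and $l_t(w)\triangleq\ln(f_t(w)+\epsilon)$, so that $|l_t(w)|\le Cm$. Put $G(t)\triangleq\sum_wl_t(w)\gamma_t(w)$, so that $\|G(t)\|\le Cm^2$. Applying (3.2) once at $t$ and once at $t'$, we obtain

$$J\triangleq\sum_w(f_t-f_{t'})(l_t-l_{t'})\le(G(t)-G(t'))\cdot(t-t')+A\|t-t'\|^2,$$

where $A=Cm^3$ with $C\ge1$. In the coordinates $Y(t)\triangleq G(t)+2At$, this becomes

$$J\le(Y(t)-Y(t'))\cdot(t-t')-A\|t-t'\|^2\le\frac{\|Y(t)-Y(t')\|^2}{4A}.$$

The points $Y(t)$ lie in a ball of radius $CA$ in $\mathbb R^d$. Partition this ball into at most $(C\sqrt A/\delta)^d$ sets of diameter at most $\delta\sqrt A$, and take their preimages as cells. Within a cell, $J\le\delta^2/4$.

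Since $4(\sqrt x-\sqrt y)^2\le(x-y)(\ln x-\ln y)$, we get $\|\sqrt{f_t+\epsilon}-\sqrt{f_{t'}+\epsilon}\|_2\le\delta/4$. Removing $\epsilon$ moves each of these vectors by at most $\delta/4$. □

For $u,v,u'\in\mathcal X^m$, define

$$h_\theta(u,u')\triangleq\sum_vf_\theta(uvu'),\qquad c_\theta(v\mid u,u')\triangleq\frac{f_\theta(uvu')}{h_\theta(u,u')},$$

taking $c_\theta$ uniform when the denominator vanishes. For a word $x=u_0v_1u_1\cdots v_Lu_L$ made of $2L+1$ blocks of length $m$, put

$$\tilde P_\theta(x)\triangleq\prod_{i=0}^Lg_\theta(u_i)\prod_{i=1}^Lc_\theta(v_i\mid u_{i-1},u_i).\tag{3.3}$$

Under $\tilde P_\theta$, the $u_i$ are independent, and the $v_i$ are independent given the $u_i$.

*Lemma 3.4:* If $\theta\in\Theta_N$, $L\ge1$, and $(2L+1)m\le2N-2r$, then

$$\|h_\theta-g_\theta\otimes g_\theta\|_1\le C\rho^m,\qquad\sum_x|P_\theta(x)-\tilde P_\theta(x)|\le CL\rho^m.$$

*Proof:* We omit $\theta$. The first bound follows from (2.6), (3.1), and the identity
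$$h(u,u')-g(u)g(u')=\alpha M_u(M^m-\beta\alpha)M_{u'}\beta .$$

For the second, replace the conditional laws of the pairs $(v_i,u_i)$ one at a time. The distance is at most the sum over $i=1,\dots,L$ of

$$\sum_{y,u,v,u'}|P(yuvu')-P(yu)g(u')c(v\mid u,u')|,\qquad|y|=2(i-1)m.$$

Terms with $g(u)=0$ vanish. With $z=vu'$, each other term is at most

$$\frac{|P(yuz)P(u)-P(yu)P(uz)|}{g(u)}+\frac{P(yu)}{g(u)}\,c(v\mid u,u')\,|h(u,u')-g(u)g(u')|.$$

The second part sums to $\|h-g\otimes g\|_1$. By (2.5) and (3.1), the first part is at most
$$CP(y)P(z)\kappa(M_u)^2/g(u)\le CP(y)P(z)\kappa(M_u).$$
By (2.6), this sums to at most $C\rho^m$. □

These lemmas yield the main estimate.

*Proposition 3.5:* Under the standing assumptions, there is a constant $c$ such that $S_N(\Theta)\le N^{d/2}(\log N)^c$ for all large $N$.

*Proof:* Assume that $\Theta_N$ is nonempty. We first pass to a finite set of parameters. The functions $\theta\mapsto P_\theta(x)^N$, $x\in\mathcal X^N$, are polynomials of degree at most $N(N+2)$ in $\Gamma$ variables. Lemma 3.1 gives a set $Z\subset\Theta_N$ with $|Z|\le(N+1)^{2\Gamma}$ such that, for large $N$,

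$$\max_{\Theta_N}P_\theta(x)\le(2|Z|)^{1/N}\max_ZP_\theta(x)\le2\max_ZP_\theta(x).$$

Let $k\triangleq\lceil2\Gamma\log(N+1)\rceil$, so that $|Z|\le2^k$. Let $m$ be the least integer with $\max(\rho,1/q)^m\le2^{-k}N^{-2}$, and let $L$ be the least integer with $(2L+1)m\ge N$. Both $k$ and $m$ are $O(\log N)$. A sum of maxima does not decrease when the words are lengthened. Applying Lemma 3.4 to each member of $Z$, we therefore obtain

$$S_N(\Theta)\le2+2\sum_x\max_{\theta\in Z}\tilde P_\theta(x).\tag{3.4}$$

Put $s\triangleq(3m+3)^\Gamma$ and $\delta^2\triangleq(ks)^{-13}/N$. For large $N$, Lemma 3.3 partitions $Z$ into at most $N^{d/2}(\log N)^C$ cells. It remains to show, for each nonempty cell $\mathcal C$, that

$$\sum_x\max_{\theta\in\mathcal C}\tilde P_\theta(x)\le C.\tag{3.5}$$

Fix an element $*$ of $\mathcal C$. We bound the quantities $\eta$ needed in Lemma 3.2. The functions $\theta\mapsto f_\theta(w)-f_*(w)$ lie in a space of polynomials of dimension at most $s$. By Lemma 3.1, there is a set $\mathcal C'\subset\mathcal C$ of at most $s$ points such that

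$$\max_{\mathcal C}|f_\theta(w)-f_*(w)|\le2s\max_{\mathcal C'}|f_\theta(w)-f_*(w)|\quad\text{for all }w.$$

For fixed $w$, the function $\chi(t)=t^2/(f_*(w)+t)$, with $\chi(0)=0$, is increasing and satisfies $\chi(2st)\le4s^2\chi(t)$. Also,
$$\tfrac14\chi(|f_\theta-f_*|)\le(\sqrt{f_\theta}-\sqrt{f_*})^2\le2\chi(|f_\theta-f_*|).$$
Consequently,

$$\eta(g)\le\eta(f)\le32s^2\sum_{\theta\in\mathcal C'}\|\sqrt{f_\theta}-\sqrt{f_*}\|_2^2\le32s^3\delta^2\triangleq\eta_0.\tag{3.6}$$

The first inequality is the triangle inequality in $\ell_2$, since $g$ is a marginal of $f$.

For $y=(u,u')$, let $\eta_y$ be the value of $\eta$ for the family $c_\theta(\cdot\mid y)$. Where $h_\theta(y)>0$, these probabilities are polynomials from the same space divided by a common denominator. Lemma 3.1 gives

$$\eta_y\le\sum_v\max_{\mathcal C}c_\theta(v\mid y)\le2s+1\le3s.\tag{3.7}$$

Furthermore,
$$\sqrt{h_*}(\sqrt{c_\theta}-\sqrt{c_*})=(\sqrt{f_\theta}-\sqrt{f_*})+\sqrt{c_\theta}(\sqrt{h_*}-\sqrt{h_\theta}),$$
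and $(\sqrt{h_*(y)}-\sqrt{h_\theta(y)})^2\le\sum_v\Delta_f(uvu')^2$. Squaring, maximizing over $\theta$, and summing, we get

$$\sum_yh_*(y)\eta_y\le(2+6s)\eta_0\le8s\eta_0.\tag{3.8}$$

Now maximize the two products in (3.3) separately. For fixed $u_0,\dots,u_L$, Lemma 3.2 bounds the sum of the second maximum over $v_1,\dots,v_L$ by $2W$, where

$$W\triangleq\prod_{i=1}^L\big(1+5k^3\eta_{(u_{i-1},u_i)}\big).$$

Apply Lemma 3.2 again, to the $u_i$ with this weight. Let $\nu$ be $\mu_g$ normalized to mass one. Since $Lk^3\eta_0\le C$, the left side of (3.5) is at most $C(\mathbb EW^2)^{1/2}$, where the $u_i$ are independent with law $\nu$.

The factors of $W$ with odd $i$ are independent, as are those with even $i$. The Cauchy–Schwarz inequality and (3.7) give

$$\mathbb EW^2\le\big(\mathbb E(1+5k^3\eta_y)^4\big)^{L/2}\le\exp\big(CLk^{12}s^3\,\mathbb E\eta_y\big),$$

where $y$ has law $\nu\otimes\nu$. By (3.6) and Lemma 3.4, $\|\nu\otimes\nu-h_*\|_1\le C(k\eta_0+\rho^m)$. Hence (3.7) and (3.8) give $\mathbb E\eta_y\le Cs(k\eta_0+\rho^m)$. The exponent is thus at most
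$$CN(k^{13}s^7\delta^2+k^{12}s^4\rho^m),$$
which is bounded by our choice of $\delta$ and $m$. This proves (3.5). □

## IV. Universal Data Compression of a Finite-Rank Source

We now mix the distributions of Section III into one code, which needs no knowledge of the rank, the dimension, or the length of the data.

*The Code $Q^\star$:* Enumerate, by $i=1,2,\dots$, all collections consisting of a block length $p$, a size $r$, a closed box with rational corners in the space of parameters of size $r$ over $\mathcal X^p$, and finitely many polynomials with rational coefficients on that space.

- Let $\Theta^i$ be the set of stationary parameters in the box at which the polynomials vanish.
- For $j\ge1$ and $N=2^j$, let $Q_{ij}$ give the first $N$ blocks $x$ the probability $\max_{\Theta^i_N}P_\theta(x)/S_N(\Theta^i)$, and make later symbols independent and uniform. If $\Theta^i_N$ is empty, make all symbols independent and uniform.
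- Encode arithmetically with respect to
$$Q^\star\triangleq\sum_{i,j\ge1}\frac{2^{-i}}{j(j+1)}\,Q_{ij}.\tag{4.1}$$

Each $\Theta_N^i$ is defined by finitely many polynomial conditions over $\mathbb Q$. By Tarski's quantifier elimination [5], $Q_{ij}(x)$ is an algebraic number that can be computed from $i,j,x$. The uniform source occurs in the list, so $Q^\star(x)>0$. The conditional probabilities of $Q^\star$ are therefore computable to any precision.

*Theorem 4.1:* For every stationary source $P$ of finite rank, there is a constant $c(P)$ such that

$$\log\frac{P(x)}{Q^\star(x)}\le\frac{d(P)}2\log n+c(P)\log\log n$$

for all $n\ge4$ and all $x\in\mathcal X^n$. If $P$ has rank $r$, the coefficient of $\log n$ is at most $(q-1)r^2/2$.

*Proof:* Let $P'$ be one of the mixing sources over $\mathcal X^p$ given by Lemma 2.2. Let $\theta_0$ be its canonical parameter, and put $d=d(P')\le d(P)$. By Lemma 2.1 ii), some $d$ coordinates $t_0$ of $\theta_0$ form a transcendence basis for the field generated by all its coordinates.

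Each other coordinate $z_0$ is a simple root of its minimal polynomial over $\mathbb Q(t_0)$. Clearing denominators gives $F\in\mathbb Q[t,z]$ with $F=0$ and $\partial F/\partial z\ne0$ at $(t_0,z_0)$. By the implicit function theorem, the common zeros of these polynomials near $\theta_0$ lie on an analytic graph over a box in $\mathbb R^d$.

These polynomials and a sufficiently small rational box containing $\theta_0$ define a set $\Theta^i$ to which Proposition 3.5 applies. Moreover, $\theta_0\in\Theta^i_N$ for every $N$.

For large $n$, choose $N=2^j$ with $n\le N<2n$. On words of $N$ blocks we have $P'\le S_N(\Theta^i)Q_{ij}$. Summing over the extensions of $x$ gives

$$P'(x)\le2^ij(j+1)N^{d/2}(\log N)^c\,Q^\star(x).$$

Since $P$ is a convex combination of finitely many such $P'$, the bound follows for large $n$. Enlarging $c(P)$ covers the remaining $n\ge4$. □

We turn to the converse, which is Rissanen's packing argument [19] expressed in terms of Hausdorff measure. Identify a source of rank at most $r$ with the vector $\mathbf p=(P(w))_{w\in\mathcal X^{2r}}$, and use the Euclidean distance.

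*Proposition 4.2:* Let $Q$ be any sequential code, and let $a>0$. The ergodic sources of rank at most $r$ for which

$$R_n(P;Q)\le\frac a2\log n-2\log\log n\tag{4.2}$$

for infinitely many $n$ form a set of $a$-dimensional Hausdorff measure zero.

*Proof:* Take the canonical parameter of an ergodic $P$. The matrix $M-\beta\alpha$ has bounded powers. Their Cesàro averages tend to zero, by ergodicity and Lemma 2.1 i). Hence 1 is not an eigenvalue of this matrix, and the partial sums of its powers are bounded.

Two occurrences of a word $w$ separated by $j\ge1$ symbols have covariance $\alpha M_w(M-\beta\alpha)^jM_w\beta$. It follows that the empirical distribution $\hat{\mathbf p}_n$ of overlapping $2r$-blocks satisfies

$$\mathbb E\|\hat{\mathbf p}_n-\mathbf p\|^2\le K/n,\qquad n\ge2r,\tag{4.3}$$

for some integer $K$. It suffices to treat each $K$ separately.

Let $\mathcal A_j$ consist of the sources satisfying (4.3) with this $K$, and satisfying (4.2) at some length in $[2^j,2^{j+1})$. Put $n=2^j$ and
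$$E_P\triangleq\{x\in\mathcal X^n:\|\hat{\mathbf p}_n-\mathbf p\|\le\sqrt{2K/n}\}.$$
Then $P(E_P)\ge1/2$. For $P\in\mathcal A_j$, monotonicity of $R_n$ gives $Q(E_P)\ge\frac12j^2(2n)^{-a/2}$.

Sources more than $2\sqrt{2K/n}$ apart have disjoint sets $E_P$. Thus $\mathcal A_j$ is covered by at most $2(2n)^{a/2}/j^2$ balls of that radius. The $a$th powers of their diameters sum to $O(j^{-2})$. This is summable, so $\limsup_j\mathcal A_j$ has measure zero. □

Consider any family of ergodic sources of rank at most $r$ with $d(P)\le d$, where $d\ge1$. By Theorem 4.1 and Proposition 4.2,
$$R_n(P;Q^\star)=\tfrac d2\log n+O(\log\log n)$$
for almost every member with respect to $d$-dimensional Hausdorff measure, and no code improves the leading term on a set of positive measure. The next lemma, proved in the Appendix, shows that this conclusion is not vacuous for $d=(q-1)r^2$.

*Lemma 4.3:* The mixing sources of rank $r$ contain a bi-Lipschitz image of a cube of dimension $(q-1)r^2$, on which (4.3) holds with a single $K$. If $r=D^2$, these sources can be taken to be hidden quantum Markov sources of memory dimension $D$.

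## V. Discussion

The bound of [16] for hidden Markov sources is uniform in the source, whereas that of Theorem 4.1 is not. The best uniform bound for a family $\mathcal F$ at length $n$ is [21]

$$R_n^*(\mathcal F)\triangleq\min_Q\sup_{P\in\mathcal F}R_n(P;Q)=\log\sum_{x\in\mathcal X^n}\sup_{P\in\mathcal F}P(x).$$

Call $\mathcal F$ a *rational $d$-parameter family* if it consists of sources $P_{\theta(t)}$, where $t$ ranges over a subset of $\mathbb R^d$ and the coordinates of $\theta(t)$ are rational functions of $t$. For such families, uniformity can double the cost of a parameter.

*Proposition 5.1:*

i) Every rational $d$-parameter family satisfies $R_n^*(\mathcal F)\le d\log n+O(1)$.

ii) For each $d\ge1$ and $\epsilon>0$, there is such a family, consisting of mixing sources over $2^d$ symbols, with $R_n^*(\mathcal F)\ge(d-\epsilon)\log n$ for all large $n$. For $d=1$, its sources have rank at most 3.

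*Proof:* The functions $t\mapsto P_{\theta(t)}(x)$, $x\in\mathcal X^n$, are polynomials of degree $O(n)$ divided by a common denominator. They span a space of dimension $O(n^d)$, and Lemma 3.1 gives i).

For ii), it suffices to treat $d=1$, since $R_n^*$ is additive over independent products of families. Fix an integer $b\ge2$. In Example 3 put $\omega=2\arctan t$ and $\lambda=1-t^b$, for $0<t\le1/2$. These renewal sources are aperiodic, and hence mixing. Constants below may depend on $b$.

For large $T$, restrict $t$ to $[T^{-1/b},2T^{-1/b}]$, so that $1-\lambda$ is of order $1/T$. In the corresponding range of $\omega$, take a grid of spacing $B/T$, where $B$ is a large constant. Its size is of order $T^{1-1/b}$.

Let $\zeta(\xi)\triangleq(1-\lambda)\sum_{\ell\ge0}\lambda^\ell\cos\ell\xi$. Then $\zeta(0)=1$, and $|\zeta(\xi)|\le C/(T|\xi|)$ for $0<|\xi|\le1$. Under the gap law with frequency $\omega$,

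$$\mathbb E\cos\ell\omega'=\frac{\zeta(\omega')+\frac12\zeta(\omega-\omega')+\frac12\zeta(\omega+\omega')}{1+\zeta(\omega)}.$$

For large $B$ and $T$, this exceeds $0.4$ when $\omega'=\omega$, and is below $0.1$ at every other grid point. By Hoeffding's inequality and a union bound, the first $\lceil C\log T\rceil$ complete gaps identify $\omega$ with probability at least $3/4$.

The mean gap is of order $T$. The mean time to the first 1 is at most $\mathbb E(\ell+1)^2/\mathbb E(\ell+1)=O(T)$. Take $T=c\,n/\log n$ with $c$ small. By Markov's inequality, the required gaps are then observed by time $n$ with probability at least $3/4$. The grid sources therefore give probability at least $1/2$ to disjoint subsets of $\mathcal X^n$. Hence
$$R_n^*\ge(1-1/b)\log(n/\log n)-O(1),$$
and $b$ can be taken arbitrarily large. □

For quantum memory of fixed dimension, the additional cost of uniformity is relatively small. The proof below separates perturbations into a diffusive part and a coherent part, as in the channel estimation bound of Fujiwara and Imai [9].

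*Proposition 5.2:* Fix $q$ and $D$, and let $\mathcal Q_D$ be the family of all hidden quantum Markov sources of memory dimension $D$. Then

$$\frac{(q-1)D^4}2\log n-O(1)\le R_n^*(\mathcal Q_D)\le\frac{(q-1)D^4+D^2}2\log n+O(1).$$

*Proof:* Put $d=(q-1)D^4$. Lemma 4.3 provides at least $cn^{d/2}$ sources whose sets $E_P$ are disjoint. This gives the lower bound.

Stack the matrices $K_{aj}$ into a matrix $V$, so that $V^*V=I$. For an arbitrary complex matrix $V$ of this shape, put

$$F_x(V)\triangleq\sum_{j_1,\dots,j_n}\|K_{x_nj_n}\cdots K_{x_1j_1}\|_{\rm HS}^2,$$

using the Hilbert–Schmidt norm. Then $\sum_xF_x(V)\le D\|V\|^{2n}$, and $P(x)\le F_x(V)$ whenever $V$ generates $P$.

The vectors $\mathbf p$ of sources in $\mathcal Q_D$ form a semialgebraic set, of dimension at most $d$ by Lemma 2.1 iii). By semialgebraic choice [5], all these sources are generated by the members of a bounded semialgebraic set of isometries of dimension at most $d$. Such a set can be partitioned into $O(n^{d/2})$ pieces of diameter at most $n^{-1/2}$ [23].

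Fix $V_0$ in a piece. For $V$ in that piece, $H=V_0^*(V-V_0)$ has norm at most $n^{-1/2}$, and
$$H+H^*=-(V-V_0)^*(V-V_0)$$
has norm at most $1/n$. Divide the piece into $O(n^{D^2/2})$ parts, on each of which the skew-Hermitian part of $H$ varies by at most $1/n$. If $V_1$ belongs to a part, that part is contained in $V_1+\mathcal D$, where

$$\mathcal D\triangleq\{E:\|E\|\le n^{-1/2},\ \|V_1^*E\|\le3/n\}.$$

The convex body $\mathcal D$ is invariant under multiplication by complex numbers of modulus one, and $F_x$ is a sum of squared moduli of polynomials. Hence $F_x(V)$ is at most the average of $F_x$ over $V+\mathcal D$. For $V\in V_1+\mathcal D$, this is at most $C$ times the average over $V_1+2\mathcal D$. On the latter set, $\|V\|^2\le1+16/n$. Summing over $x$, we find that each part contributes $O(1)$ to $\sum_x\sup P(x)$. □

For the family of all sources of rank at most $r$, Lemmas 2.1 and 4.3 and the preceding arguments place $R_n^*$ between $\frac12(q-1)r^2\log n-O(1)$ and $(q-1)r^2\log n+O(1)$. We expect the lower coefficient to be correct, because the slowly damped oscillations of Proposition 5.1 occupy a thin part of the full family. We have not been able to prove this. We also do not know whether the term $c(P)\log\log n$ in Theorem 4.1 can be replaced by a constant.

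## Appendix

### A. Proof of Lemma 2.2

Let $\theta$ be the canonical parameter of $P$. Extend $P$ to two-sided sequences, and let $U$ be the unitary operator induced by the shift on $L^2(P)$. Let $f_u$ indicate that $u$ ends at time 0, and let $g_v$ indicate that $v$ begins at time 1. Then

$$\langle U^jg_v,f_u\rangle=\alpha M_uM^jM_v\beta.\tag{A.1}$$

For $|\lambda|=1$, the Cesàro averages of $\lambda^{-j}U^j$ converge strongly to the eigenprojection $E_\lambda$ of $U$. Since $M$ has bounded powers, those of $\lambda^{-j}M^j$ converge to its eigenprojection $\Pi_\lambda$. Hence

$$\langle E_\lambda g_v,f_u\rangle=\alpha M_u\Pi_\lambda M_v\beta.\tag{A.2}$$

The shifts of the $f_u$ span a dense subspace, as do those of the $g_v$, and $E_\lambda U=UE_\lambda=\lambda E_\lambda$. By Lemma 2.1 i), it follows that $E_\lambda=0$ if and only if $\Pi_\lambda=0$. Thus $U$ has finitely many eigenvalues.

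If $f$ is an eigenfunction for $\lambda$, then $(f/|f|)^j$, set to zero where $f=0$, is an eigenfunction for $\lambda^j$. So all eigenvalues of $U$, and all eigenvalues of $M$ of modulus one, are roots of unity. Consequently $M^{pj}$ converges as $j\to\infty$, for some $p$.

Reading $P$ in blocks of length $p$ increases neither its rank nor its dimension, and makes the correlations (A.1) converge. Passing to this source and its canonical parameter, we may assume that $M^j\to\Pi$ and that $U^j\to E_1$ weakly.

By (A.2), $E_1$ has finite rank. The invariant $\sigma$-field therefore consists of finitely many atoms $A_i$, and $P$ is a convex combination of the sources $P_i=P(\cdot\mid A_i)$. The weak convergence of $U^j$ shows that each $P_i$ is mixing.

The functions $E_1f_u$ span the range of $E_1$. Each is a limit of averages of the $U^{-j}f_u$, $j\ge0$, and so lies in the closed span of the $f_u$. The same is then true of the indicator of $A_i$. Hence $v\mapsto P_i(v)$ is a pointwise limit of combinations of the functions $v\mapsto P(uv)$. These span a space of finite dimension, so $P_i(v)=y_iM_v\beta$ for some row $y_i$. In particular, $P_i$ has finite rank.

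By mixing, $y_iM_u\Pi M_v\beta=P_i(u)P_i(v)$. Thus $y_i$ solves

$$y\beta=1,\qquad yM_u\Pi=(yM_u\beta)\,y\quad\text{for all }u.\tag{A.3}$$

The coefficients of (A.3) lie in the field generated by $\theta$, because $\Pi$ is the projection onto the kernel of $I-M$ along its range. A complex solution $y$ is a common left eigenvector of the matrices $M_u\Pi$, and its eigenvalues $yM_u\beta$ determine it. Common eigenvectors with distinct systems of eigenvalues are linearly independent, so (A.3) has finitely many complex solutions. Their coordinates are therefore algebraic over that field, and $d(P_i)\le d(P)$. □

### B. Proof of Lemma 4.3

The periodic source that repeats the word $1\,2^{r-1}$ has rank $r$, and is generated by nonnegative matrices $M_a$ whose sum is a cyclic permutation matrix. Perturb them to strictly positive matrices with stochastic sum. The stationary vector moves continuously because the cycle is irreducible. A small perturbation therefore gives a mixing source of rank $r$, with a stationary parameter $\theta'$ whose coordinates are all positive.

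Let $\varphi(t_0)$ be the canonical parameter of this source. A change of basis takes it to $\theta'$. For $t$ near $t_0$, the same change of basis takes $\varphi(t)$ to a stationary parameter with positive coordinates, so $P_{\varphi(t)}$ is a source. By Lemma 2.3, these sources are mixing and satisfy (4.3) with a single $K$.

The rows $\alpha M_{u_i}$ are the unit vectors for every value of $\varphi$, so (2.2) remains valid near $t_0$. It shows that the rank is $r$, and that the polynomial map $t\mapsto\mathbf p$ has a smooth left inverse. This map is thus bi-Lipschitz on a small cube.

Now let $r=D^2$. Choose a $D\times D$ matrix $K$ with $\|K\|<1$, with pairwise nonorthogonal eigenvectors, and with nonzero eigenvalues $z_i$ such that the $D^2$ numbers $z_i\bar z_j$ are distinct. Let $e$ be the normalized sum of the eigenvectors. Let symbol 2 act by $\xi\mapsto K\xi K^*$, let symbol 1 act by $\xi\mapsto\operatorname{tr}((I-K^*K)\xi)\,ee^*$, and let any other symbols act by zero.

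Then $P(1\,2^\ell)=P(1)\|K^\ell e\|^2$ is a combination of the $D^2$ sequences $(z_i\bar z_j)^\ell$ with nonzero coefficients, so the rank is $D^2$. The invariant density matrix is unique, since each step resets the memory with probability at least $1-\|K\|^2$.

Mix each of these maps with a small multiple of $\xi\mapsto\operatorname{tr}(\xi)I/(qD)$. The resulting source is mixing and still has rank $D^2$. Its maps have positive definite Choi matrices, and $\alpha$ and $\beta$ correspond to positive definite matrices. These conditions are open. Any stationary parameter satisfying them takes the form of Example 2 after the change of variable $\xi\mapsto\beta^{1/2}\xi\beta^{1/2}$. The preceding argument now applies, with these conditions in place of positive coordinates. □

## References

[1] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, pp. 97–114, 2008.

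[2] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Notices*, pp. 4341–4356, 2014.

[3] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini, "Invariant measure for quantum trajectories," *Probab. Theory Related Fields*, vol. 174, pp. 307–334, 2019.

[4] D. Blackwell and L. Koopmans, "On the identifiability problem for functions of finite Markov chains," *Ann. Math. Stat.*, vol. 28, pp. 1011–1015, 1957.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[6] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[7] M. Fanizza, J. Lumbreras, and A. Winter, "Quantum theory in finite dimension cannot explain every general process with finite memory," arXiv:2209.11225, 2022.

[8] M. Fox and H. Rubin, "Functions of processes with Markovian states," *Ann. Math. Stat.*, vol. 39, pp. 938–946, 1968.

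[9] A. Fujiwara and H. Imai, "A fibre bundle over manifolds of quantum channels and its application to quantum statistics," *J. Phys. A*, vol. 41, 255304, 2008.

[10] E. Gassiat and S. Boucheron, "Optimal error exponents in hidden Markov models order estimation," *IEEE Trans. Inform. Theory*, vol. 49, pp. 964–980, 2003.

[11] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[12] A. Heller, "On stochastic processes derived from Markov chains," *Ann. Math. Stat.*, vol. 36, pp. 1286–1291, 1965.

[13] D. Hsu, S. M. Kakade, and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.*, vol. 78, pp. 1460–1480, 2012.

[14] H. Jaeger, "Observable operator models for discrete stochastic time series," *Neural Comput.*, vol. 12, pp. 1371–1398, 2000.

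[15] Z. Jia, Y. Polyanskiy, and A. Rakhlin, "On the minimax regret of sequential probability assignment via square-root entropy," arXiv:2503.17823, 2025.

[16] C.-C. Liu and P. Narayan, "Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures," *IEEE Trans. Inform. Theory*, vol. 40, pp. 1167–1180, 1994.

[17] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[18] A. Paz, *Introduction to Probabilistic Automata*. New York: Academic, 1971.

[19] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 629–636, 1984.

[20] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inform. Theory*, vol. 42, pp. 40–47, 1996.

[21] Yu. M. Shtar'kov, "Universal sequential coding of single messages," *Probl. Inform. Transm.*, vol. 23, pp. 175–186, 1987.

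[22] M. Vidyasagar, *Hidden Markov Processes: Theory and Applications to Biology*. Princeton, NJ: Princeton Univ. Press, 2014.

[23] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Berlin: Springer, 2004.
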